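# Robust Imitation Learning Without Cloning: The Demonstration Complexity of Matching an Expert's Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robust imitation learning asks for a policy whose worst-case value over a set of transition models is as high as an expert's. Existing guarantees reproduce the expert under every model, and so pay for the size of the state space or of a policy class. We show that a learner who knows the uncertainty set and a class of candidate rewards pays for neither. For $k$ rewards and chi-square sets of radius up to $(1-\gamma)/\gamma$, it needs $O(\log k/\varepsilon^2)$ nominal demonstrations from an arbitrary expert, as in the non-robust problem. For arbitrary uncertainty sets, we let the learner choose the models in which the expert demonstrates, and determine the minimax number of demonstrations up to a logarithmic factor through a packing number of the reward class. The exact order is $k\log k/\varepsilon^2$ for $k$ rewards and $\varepsilon^{-(d+3)/2}\log(1/\varepsilon)$ for $d$ linear features. These budgets cannot estimate the expert's robust value, and they do not suffice for any learner that returns a stationary policy. Choosing the models in advance, as in domain randomization, can require exponentially many demonstrations in $k$.

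**Index Terms—** Imitation Learning, Apprenticeship Learning, Robust Markov Decision Processes, Sample Complexity

## I. Introduction

A student who watches a driving instructor for a few afternoons cannot learn what the instructor would do on every patch of ice. A more modest goal is to be, on any day, as safe as the instructor is on the instructor's worst day. Panaganti, Xu, Kalathil and Ghavamzadeh [1] formalized this goal as *robust imitation learning* (IL). We show that it can be far cheaper than learning the expert's behavior, and we determine its cost.

**Imitation Learning:** Behavioral cloning (BC) fits the expert's actions. Its sample complexity grows with the number of states [2] or with the size of a policy class containing the expert [3]. Apprenticeship learning [4], [5] instead assumes known dynamics and a reward class. It estimates the expert's value for each reward and plans to match the estimates. For $k$ rewards this takes $O(\log k/\varepsilon^2)$ demonstrations, whatever the expert's policy. The recipe fails under model uncertainty, because the expert's *robust* values cannot be estimated at any state-free cost.

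**Robust RL and IL:** Robust Markov decision processes (RMDPs) evaluate a policy under the worst model in an uncertainty set [6], [7]. The DR-BC algorithm of [1] bounds the robust value gap by a worst-case cloning loss for total variation (TV) sets. That paper leaves other divergences open, and [8] refines its objective. Other works use demonstrations from a few sampled dynamics [9], allow the learner to abstain [10], or choose environments in order to infer the reward that the expert optimizes [11], [12]. The closest statistical results concern zero-sum Markov games. There, passive imitation requires coverage of the opponent's deviations, and interaction removes this requirement in tabular and linear games [13], [14]. The tabular algorithm of [13] needs neither the dynamics nor a reward class, but its query bound is polynomial in the number of states and the horizon. To our knowledge, no earlier guarantee for robust IL depends on the reward class alone.

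**Main Contributions:** **(i)** We show that estimating the expert's robust value, matching the expert model by model, and imitating with a stationary policy all have a cost that grows with the number of states (Theorem 1). **(ii)** We give an algorithm that matches the robust value of any expert at a cost independent of the states, the actions and the horizon. It uses nominal demonstrations for chi-square sets (Theorem 3), and chosen models for every uncertainty set (Theorem 4). **(iii)** We prove lower bounds that identify the relevant dimension of the reward class and give exact rates, already for the TV sets of [1] (Theorems 5 and 6). **(iv)** We prove an exponential separation between adaptive and non-adaptive choice of models (Theorem 7).

We borrow several ideas. Multiplicative weights over rewards are from [5], and competing through best responses is as in response-based approachability [15]. Using minimax witnesses to dominate quantities that cannot be estimated comes from hypothesis selection [16], [17], where optimal multiplicative-weights algorithms appeared recently [18], [19]. Sharing one demonstration among several rewards follows bandits with side observations [20], and our dimension is a relative of the star number of active learning [21].

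## II. Robust Imitation Without Cloning

### A. Problem Formulation

Fix finite state and action spaces $\mathcal S,\mathcal A$, an initial distribution $\mu$, and a discount factor $\gamma\in[1/2,1)$. A *policy* maps histories to distributions over actions. A *model* maps histories ending in an action to distributions over next states. An *uncertainty set* $\mathcal P$ is any nonempty set of models.

The main examples are built around a nominal kernel $P^o$. The *rectangular set* $\mathcal P_D(P^o,\rho)$ contains all models whose next-state law $p$, after any history ending in $(s,a)$, satisfies

$$p\ll P^o_{s,a},\qquad D(p,P^o_{s,a})\le\rho .$$

Here $D$ is the TV distance or the divergence $\chi^2(p,q)=\sum p^2/q-1$. For a stationary expert, allowing history-dependent models does not change the robust value over these sets [6]. We write $\rho_\gamma=(1-\gamma)/\gamma$ for the largest radius considered in [1].

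A *reward class* is a nonempty set $\mathcal R$ of affine functions from a compact convex set $\mathcal X\subset\mathbb R^d$ to $[0,1]$. An instance has a feature map $\phi:\mathcal S\times\mathcal A\to\mathcal X$, and reward $r$ pays $r(\phi(s,a))$. We use two running examples.

- *$k$ rewards:* $\mathcal X=[-1,1]^k$ and $r_i(x)=(1+\langle e_i,x\rangle)/2$. This represents any $k$ functions $\mathcal S\times\mathcal A\to[0,1]$.
- *$d$ linear features:* $\mathcal X$ is the Euclidean unit ball and $r_w(x)=(1+\langle w,x\rangle)/2$ for unit vectors $w$.

Define the mean feature, the value and the robust value by

$$x(\pi,P)=(1-\gamma)\,\mathbb E^{\pi,P}\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad J_r(\pi,P)=r(x(\pi,P)),\qquad V_r(\pi)=\inf_{P\in\mathcal P}J_r(\pi,P).$$

Values lie in $[0,1]$. Dividing by $1-\gamma$ gives the scale of [1].

The learner knows $\mu,\gamma,\mathcal P,\phi,\mathcal R$, and $P^o$ when there is one. It knows neither the true reward nor the expert $\pi_e$, which may be any policy. **Its goal is to output a policy $\hat\pi$ with a small robust gap**

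$$\mathrm{Gap}(\hat\pi)=\sup_{r\in\mathcal R}\,[V_r(\pi_e)-V_r(\hat\pi)]. \tag{1}$$

For linear features, (1) is the robust form of feature matching. It is at most $\varepsilon$ exactly when every $x(\hat\pi,P)$ lies within $2\varepsilon$ of the closed convex hull of $\{x(\pi_e,P'):P'\in\mathcal P\}$.

A *demonstration* is one expert trajectory started from $\mu$. (In [1] the data are independent state-action pairs.) *Nominal* demonstrations are generated under $P^o$. For *chosen* demonstrations, the learner selects each model from $\mathcal P$ after seeing the earlier demonstrations. We treat trajectories as infinite. Cutting them after $T$ steps adds at most $2\gamma^T$ to our upper bounds: replace all later features by a fixed point of $\mathcal X$.

### B. Need for an Approach Other Than Cloning

We first rule out the familiar routes to a state-free guarantee. All theorems are proved in Section III.

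**Theorem 1** (Three obstructions)**.** *For every $N$ there is an instance with $O(N^2)$ states, four rewards, $\gamma=1/2$ and $\mathcal P=\mathcal P_{\chi^2}(P^o,\rho_\gamma)=\mathcal P_{\rm TV}(P^o,\rho_\gamma)$, together with a distribution over deterministic stationary experts, such that after $N$ chosen demonstrations:*

1. *every estimator $\hat V$ has $\mathbb E\max_r|\hat V_r-V_r(\pi_e)|\ge1/80$;*
2. *every learner has $\mathbb E\sup_{r,P}[J_r(\pi_e,P)-J_r(\hat\pi,P)]\ge1/80$;*
3. *every learner that outputs a stationary policy has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge1/80$.*

*Remark 1.* Part 1 excludes estimating the expert's values and then matching them. Part 2 excludes any argument through a small worst-case cloning loss, since that loss also controls the gap in each model. Part 3 applies to BC and DR-BC with any class of stationary policies. On the same instance, Theorem 3 achieves gap $\varepsilon$ from $O(1/\varepsilon^2)$ nominal demonstrations.

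### C. Robust Against Model Mismatch Through Stress Tests

A run of the expert in any one model gives information only about an *upper* bound on its robust value. That is enough if the learner can attain the upper bounds for all rewards at once. So we look for models in which the expert must reveal how it trades one reward against another.

For now let $\mathcal R$ be finite. A *test* $z$ is a randomized procedure that uses one demonstration and returns scores $(Y_r)_{r\in\mathcal R}\ge0$. Let $U_r(\pi,z)$ be the expected score when the demonstrator is $\pi$. We require $U_r(\cdot,z)$ to be a finite convex combination of the functions $J_r(\cdot,P)$, $P\in\mathcal P$. In particular,

$$U_r(\pi,z)\ge V_r(\pi)\quad\text{for all }\pi,z,r. \tag{2}$$

For $\alpha\in(0,1/2]$ and $\sigma\ge1$, a set $\mathcal Z$ of tests is an *$(\alpha,\sigma)$-family* if:

- **(T1)** $\mathbb EY_r^2\le\sigma^2$ for every test, reward and demonstrator;
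- **(T2)** for every policy $\pi$, some $z\in\mathcal Z$ has $U_r(\pi,z)\le V_r(\pi)+\alpha$ for all $r$.

Condition (T2) only asks that a *known* policy can be tested. The next result turns it into a statement about an *unknown* expert.

**Proposition 2.** *Let $\mathcal Z$ be an $(\alpha,\sigma)$-family. For every $\lambda\in\Delta(\mathcal R)$ there are a policy $\pi_\lambda$ and a finitely supported distribution $\nu_\lambda$ on $\mathcal Z$ such that, for every policy $\pi$,*

$$\mathbb E_{z\sim\nu_\lambda}\sum_r\lambda_rU_r(\pi,z)\le\sum_r\lambda_rV_r(\pi_\lambda)+2\alpha. \tag{3}$$

*Proof.* For finitely supported $\nu$, put $f_\nu(\pi)=\mathbb E_{z\sim\nu}\sum_r\lambda_rU_r(\pi,z)$. By Lemma 8,

$$v:=\max_\pi\inf_\nu f_\nu(\pi)=\inf_\nu\max_\pi f_\nu(\pi).$$

Let $\pi_\lambda$ attain the maximum on the left. By (T2), $v\le\sum_r\lambda_rV_r(\pi_\lambda)+\alpha$. Choose $\nu_\lambda$ with $\max_\pi f_{\nu_\lambda}(\pi)\le v+\alpha/2$. The spare $\alpha/2$ makes the same pair valid in a neighborhood of $\lambda$. Finitely many pairs therefore suffice, and the choice can be made measurable. □

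---

**Algorithm 1** Stress-Test Apprenticeship Learning

1. **Input:** finite class $\mathcal R$, an $(\alpha,\sigma)$-family $\mathcal Z$, budget $N$, confidence $\delta$.
2. **Initialize:** $w_1(r)=1$, $L=\log(2|\mathcal R|/\delta)$, $\eta=\min\{1/4,\sqrt{L/(5\sigma^2N)}\}$.
3. For $n=1,\dots,N$:
   - Let $\lambda_n\propto w_n$ and take $(\pi_n,\nu_n)$ from Proposition 2.
   - Draw $z_n\sim\nu_n$ and run it on the expert to get scores $Y_{n,r}$.
   - Set $X_n(r)=Y_{n,r}-V_r(\pi_n)-2\alpha$ and $w_{n+1}(r)=w_n(r)(1+\eta X_n(r))$.
4. **Output policy:** $\hat\pi$ draws one of $\pi_1,\dots,\pi_N$ uniformly at the start of an episode and follows it.

---

In general we run Algorithm 1 on a smallest $\varepsilon$-net contained in $\mathcal R$, in the supremum norm. Let $\mathcal N_\varepsilon$ denote its size. Our first guarantee uses the expert only in the nominal environment, as in [1].

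**Theorem 3** (Nominal demonstrations)**.** *Let $\mathcal P\subseteq\mathcal P_{\chi^2}(P^o,\rho)$ with $\gamma^2(1+\rho)<1$, and let $\varepsilon\in(0,1/4]$. There is a family of tests using only nominal demonstrations for which, for every expert and with probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\le4\varepsilon+9\sigma\sqrt{\frac{\log(2\mathcal N_\varepsilon/\delta)}{N}},\qquad\sigma=\frac{1-\gamma}{1-\gamma\sqrt{1+\rho}}.$$

*If $\rho\le\rho_\gamma$, then $\sigma\le2$.*

*Remark 2.* For $\rho\le\rho_\gamma$ and constant confidence, $O(\log k/\varepsilon^2)$ demonstrations suffice for $k$ rewards, and $O(d\log(1/\varepsilon)/\varepsilon^2)$ suffice for $d$ features. The first bound is optimal even without model uncertainty (Section III-C). In this regime, robustness costs only a constant factor.

For general uncertainty sets, including TV sets, nominal demonstrations are insufficient (Remark 5). With chosen demonstrations the following quantity takes over.

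**Definition.** Pairs $(x_i,r_i)\in\mathcal X\times\mathcal R$ are *$\varepsilon$-exposed* if $r_i(x_j)\ge r_i(x_i)+\varepsilon$ whenever $i\ne j$. The *exposure number* $M_\varepsilon$ is the largest size of an $\varepsilon$-exposed family.

Thus $M_\varepsilon$ counts outcomes that can each be clearly the worst for some reward. The rewards in an exposed family are $\varepsilon$-separated, so $M_\varepsilon$ is finite.

**Theorem 4** (Arbitrary uncertainty sets)**.** *For every $\mathcal P$ and $\varepsilon\in(0,1/4]$, there is a family of tests using chosen demonstrations for which, for every expert and with probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\le6\varepsilon+13\sqrt{\frac{M_\varepsilon\log(2\mathcal N_\varepsilon/\delta)}{N}}.$$

*Remark 3.* The theorem assumes no rectangularity, convexity, coverage or bound on the radius. It covers TV, KL and Wasserstein sets, families of physical parameters, and the models induced by an opponent's strategies in a Markov game.

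### D. Optimality

Call a reward class *normalized* if $\mathcal X=-\mathcal X$ and every reward maps $\mathcal X$ onto $[0,1]$. Both running examples are normalized.

**Theorem 5** (Lower bound for every normalized class)**.** *Let $\mathcal R$ be normalized, $\varepsilon\in(0,1/2]$ and $m=\lfloor M_\varepsilon/2\rfloor\ge5$. There is an instance with finite $\mathcal P$ on which every learner using fewer than $m\log(m/4)/(6\varepsilon^2)$ chosen demonstrations has, for some stationary expert, $\mathrm{Gap}(\hat\pi)\ge\varepsilon/16$ with probability greater than $1/2$. The loss occurs on a reward for which the expert is robustly optimal.*

Fix $\gamma$. Let $N^*(\varepsilon)$ be the least $N$ such that, on every instance, some learner using $N$ chosen demonstrations achieves $\mathrm{Gap}\le\varepsilon$ with probability at least $1/2$ for every expert. For normalized classes with $\varepsilon\le1/34$ and $M_{17\varepsilon}\ge10$, Theorems 4 and 5 give universal constants $c,C$ with

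$$c\,\frac{M_{17\varepsilon}\log M_{17\varepsilon}}{\varepsilon^2}\le N^*(\varepsilon)\le C\,\frac{M_{\varepsilon/7}\log(2\mathcal N_{\varepsilon/7})}{\varepsilon^2}. \tag{4}$$

**Theorem 6** (Exact rates)**.** *For sufficiently small $\varepsilon$,*

$$N^*(\varepsilon)=\Theta\!\left(\frac{k\log k}{\varepsilon^2}\right)\ \text{ for }k\ge11\text{ rewards},\qquad N^*(\varepsilon)=\Theta_d\!\left(\frac{\log(1/\varepsilon)}{\varepsilon^{(d+3)/2}}\right)\ \text{ for }d\ge2\text{ linear features}.$$

*The constants do not depend on $\gamma$. Both rates are unchanged if only the sets $\mathcal P_{\rm TV}(P^o,\rho_\gamma)$ are allowed.*

*Remark 4.* Without uncertainty, matching the empirical mean feature takes $O(\log k/\varepsilon^2)$ and $O(1/\varepsilon^2)$ demonstrations respectively. TV robustness therefore has an exponential price in the dimension of the reward class, but no price in the size of the MDP.

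A learner is *non-adaptive* if it draws all $N$ models, from any joint distribution, before seeing a demonstration. This includes domain randomization [22] with the best possible distribution.

**Theorem 7** (Adaptivity is necessary)**.** *For every $m\ge1$ there is an instance with $k=2m+2$ rewards and $\mathcal P=\mathcal P_{\rm TV}(P^o,\rho_\gamma)$ such that the following holds. For every non-adaptive learner with $N\le e^{m/8}/2$, there are a reward $r$ and a deterministic stationary expert with $V_r(\pi_e)=1$ and $\mathbb EV_r(\hat\pi)\le1-1/48$.*

*Remark 5.* A small change to the instance gives the same conclusion for any prescribed number of nominal demonstrations, so Theorem 3 has no TV analogue. This is the support-shift obstruction known in robust RL [23].

## III. Analysis Details

### A. Useful Technical Results

**Lemma 8.** *The policies form a compact convex set on which every $J_r(\cdot,P)$ is affine and continuous. Convex combination corresponds to drawing a policy at the start of the episode. Consequently each $V_r$ is concave, and $\max_\pi\inf_{f\in\mathcal F}f(\pi)=\inf_{f\in\mathcal F}\max_\pi f(\pi)$ for every convex family $\mathcal F$ of continuous affine functions.*

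*Proof.* Identify $\pi$ with its realization plan

$$q(s_0,a_0,\dots,s_t,a_t)=\prod_{i\le t}\pi(a_i\mid s_0,a_0,\dots,s_i).$$

The plans are exactly the nonnegative functions with $q(\emptyset)=1$ and $\sum_aq(h,s,a)=q(h)$ for all $h,s$. This set is convex and compact in the product topology. The probability of a finite history is $q$ times a factor that does not depend on the policy. Hence $J_r(\cdot,P)$ is a uniform limit of continuous affine functions. The last claim is Fan's minimax theorem [24]. □

The next lemma is known [25]. We include its short proof.

**Lemma 9.** *Consider a finite directed graph with a loop at every vertex. Suppose that every set of vertices with no arc between distinct members has size at most $M$. Then some distribution $q$ on the vertices satisfies $\sum_{v:u\to v}q(v)\ge1/(2M)$ for all $u$.*

*Proof.* Draw $u,v$ independently from any distribution $\lambda$. The Motzkin–Straus theorem [26] says that they are equal or adjacent with probability at least $1/M$. By symmetry, $\Pr(u\to v)\ge1/(2M)$. Thus $\min_\lambda\max_q\Pr_{u\sim\lambda,v\sim q}(u\to v)\ge1/(2M)$. Exchange the minimum and the maximum. □

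We also need a small-bias form of the $m\log m$ bound for noisy queries [27].

**Lemma 10.** *Let $\theta$ be uniform on $\{\pm1\}^m$, and let coin $j$ produce independent signs with mean $\theta_j\Delta$, where $\Delta\in(0,1/2]$. An adaptive procedure that makes at most $N$ flips and outputs $\theta$ with probability at least $1/2$ has $N\ge m\log(m/4)/(6\Delta^2)$.*

*Proof.* Let $\mathbb P$ be the joint law of $\theta$ and the transcript, including the output $\hat\theta$. Let $\mathbb P_j$ be that law when the bias of coin $j$ is reversed. Then $p_j=\mathbb P_j(\hat\theta=\theta)$ is the $\mathbb P$-probability that $\hat\theta$ is wrong exactly at $j$. So $\sum_jp_j\le1$.

Let $N_j$ count the flips of coin $j$. The chain rule and data processing give

$$3\Delta^2\,\mathbb EN_j\ge\Delta\log\frac{1+\Delta}{1-\Delta}\,\mathbb EN_j=\mathrm{KL}(\mathbb P\|\mathbb P_j)\ge\tfrac12\log(1/p_j)-\log2 .$$

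Sum over $j$ and use $\sum_j\log(1/p_j)\ge m\log m$. □

In a normalized class, every reward has the form $r=\frac12+\ell$, where $\ell$ is linear and $\max_{\mathcal X}|\ell|=\frac12$. Call an exposed family indexed by $\{0\}\cup([m]\times\{\pm1\})$ *paired* if there are $y_j\in\mathcal X$ with $\ell_{j,b}(y_j)=b/2$ for both signs $b$.

**Lemma 11.** *Let $\varepsilon\in(0,1]$. For $k$ rewards, $M_\varepsilon=k$, and there is a paired $\varepsilon$-exposed family with $m=\lfloor(k-1)/2\rfloor$. For $d\ge2$ linear features,*

$$M_\varepsilon\le2d(1+\varepsilon^{-1/2})^{d-1},\qquad\mathcal N_\varepsilon\le(1+1/\varepsilon)^d,$$

*and there is a paired $\varepsilon$-exposed family with $m+1\ge c_d\,\varepsilon^{-(d-1)/2}$.*

*Proof.* The rewards in an exposed family are distinct. For $k$ rewards, the points $x_i=\mathbf 1-2e_i$ are $1$-exposed. Pair the coordinates and take $y_j=e_{j,+}-e_{j,-}$.

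For linear features, the bound on $\mathcal N_\varepsilon$ is the standard volume bound. For $M_\varepsilon$ we use Dudley's argument [28]. Given exposed pairs $(x_i,r_{w_i})$, choose $t_i\ge1$ so that $z_i=x_i-t_iw_i$ has norm $2$. Since $\|a+b\|^2\ge4\langle a,b\rangle$,

$$\|z_i-z_j\|^2\ge4\big(t_i\langle w_i,x_j-x_i\rangle+t_j\langle w_j,x_i-x_j\rangle\big)\ge16\varepsilon .$$

The open balls of radius $t=2\sqrt\varepsilon$ around the $z_i$ are disjoint and lie between the spheres of radii $2\pm t$. Hence $M_\varepsilon t^d\le(2+t)^d-(2-t)^d\le2td(2+t)^{d-1}$.

Finally, take a maximal family of unit vectors $v_0,\dots,v_m$ with $\|v_i\pm v_j\|\ge2\sqrt\varepsilon$ for $i\ne j$. The caps of radius $2\sqrt\varepsilon$ around the points $\pm v_i$ cover the sphere, so $m+1\ge c_d\varepsilon^{-(d-1)/2}$. For unit vectors $x,x'$ we have $r_{-x}(x')-r_{-x}(x)=\|x-x'\|^2/4$. Take $x_0=v_0$, $x_{j,b}=-bv_j$ and $y_j=v_j$, and give each point $x$ the reward $r_{-x}$. □

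### B. Proof of Theorem 1

*Proof.* The initial state is uniform over $n=5N^2$ disjoint copies of the following gadget. The actions are $\pm1$.

- At time 0, a fair transition selects a side, L or R.
- At time 1, the agent picks a sign.
- At time 2, a fair transition selects *keep* or *redo*. The keep state records the side and the sign. The redo state records only the side.
- At time 3, if the state is redo, the agent's action replaces the sign.
- From time 4 on, the process stays in an absorbing state labelled by the side and the final sign.

For $u,v\in\{\pm1\}$, reward $r_{uv}$ is $1$ at the absorbing states $(\mathrm L,u)$ and $(\mathrm R,v)$, and $0$ elsewhere. Its value is $1/16$ times the probability of reaching such a state, which we call winning. Since $\rho_\gamma=1$, both uncertainty sets allow any law at the fair transitions.

Draw independent uniform signs $\kappa,\theta_1,\dots,\theta_n$. In copy $j$ the expert always picks $\theta_j$ on the left and $\kappa\theta_j$ on the right. It plays $+1$ where the action has no effect. Then $16V_{uv}(\pi_e)$ is the fraction of copies with $(\theta_j,\kappa\theta_j)=(u,v)$. Therefore

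$$\sum_{uv=\kappa}V_{uv}(\pi_e)=\tfrac1{16},\qquad V_{uv}(\pi_e)=0\ \text{ if }uv=-\kappa. \tag{5}$$

Let $\mathcal E$ be the event that the demonstrations start in distinct copies. It has probability at least $1-N^2/(2n)=0.9$. On $\mathcal E$, each demonstration shows a fresh uniform sign whichever side it visits. So the transcript is conditionally independent of $\kappa$.

*Part 1.* The sum $V_{++}(\pi_e)+V_{--}(\pi_e)$ equals $1/16$ or $0$ according to $\kappa$. On $\mathcal E$, any estimate of it has mean absolute error at least $1/32$. The expected maximal error is thus at least $0.9/64>1/80$.

*Part 2.* Take $(u,v)$ with $uv=-\kappa$. Consider the model that always keeps, and that selects L in copy $j$ exactly when $\theta_j=u$. The expert wins surely. In an unvisited copy, $\theta_j$ is uniform given the transcript and $\kappa$. Averaged over $\theta_j$ and over the two rewards with $uv=-\kappa$, the learner wins there with probability $1/2$. The expected difference is at least $(1-N/n)/32\ge1/40$.

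*Part 3.* Fix a stationary policy $\pi$ and a copy. Let $p_{\rm L},p_{\rm R}$ be the laws of its first sign, and $q_{\rm L},q_{\rm R}$ its laws at the redo states. Against $r_{uv}$, the model can keep a losing sign, redo a winning sign, and select the worse side. The winning probabilities then sum to

$$\sum_{u,v}\min\{p_{\rm L}(u)q_{\rm L}(u),\,p_{\rm R}(v)q_{\rm R}(v)\}\le\sum_u\sqrt{p_{\rm L}(u)q_{\rm L}(u)}\,\sum_v\sqrt{p_{\rm R}(v)q_{\rm R}(v)}\le1 .$$

Averaging over copies gives $\sum_{u,v}V_{uv}(\pi)\le1/16$. By (5), the two gaps with $uv=\kappa$ always have a nonnegative sum. On $\mathcal E$ this sum has mean at least $1/32$. Hence $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge0.9/64$. □

### C. Proof of Theorem 3

We first analyze Algorithm 1 for a general family of tests. Its weight update is the Prod rule of [29].

**Lemma 12.** *For finite $\mathcal R$ and any $(\alpha,\sigma)$-family, Algorithm 1 satisfies $\mathrm{Gap}(\hat\pi)\le2\alpha+9\sigma\sqrt{L/N}$ with probability at least $1-\delta$.*

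*Proof.* If $\sqrt{L/(5\sigma^2N)}>1/4$, the bound exceeds $1$. Assume otherwise. Let $k=|\mathcal R|$, let $\mathbb E_n$ condition on the rounds before $n$, and put $m_n(r)=\mathbb E_nX_n(r)$. Scores are nonnegative and $0\le V_r(\pi_n)+2\alpha\le2$. Hence

$$\eta X_n(r)\ge-\tfrac12,\qquad\mathbb E_nX_n(r)^2\le\sigma^2+4\le5\sigma^2 .$$

Applying (3) to $\pi=\pi_e$ gives $\sum_rw_n(r)m_n(r)\le0$. The total weight is therefore a nonnegative supermartingale starting at $k$. By Markov's inequality, with probability at least $1-\delta/2$,

$$w_{N+1}(r)\le e^L\quad\text{for all }r. \tag{6}$$

For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. Thus

$$\mathbb E_n\frac1{1+\eta X_n(r)}\le\exp\big(-\eta m_n(r)+10\eta^2\sigma^2\big).$$

It follows that $\exp(\eta\sum_nm_n(r)-10\eta^2\sigma^2N)/w_{N+1}(r)$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ it is at most $e^L$ for all $r$. Together with (6), this gives

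$$\frac1N\sum_nm_n(r)\le\frac{2L}{\eta N}+10\eta\sigma^2=4\sqrt5\,\sigma\sqrt{L/N}\quad\text{for all }r .$$

By (2), $m_n(r)\ge V_r(\pi_e)-V_r(\pi_n)-2\alpha$. By concavity, $V_r(\hat\pi)\ge\frac1N\sum_nV_r(\pi_n)$. Since $4\sqrt5<9$, the claim follows. □

*Proof of Theorem 3.* Replace $\mathcal R$ by its $\varepsilon$-net. This changes the gap of any policy by at most $2\varepsilon$. For each tuple $z=(P_r)_r$ of models in $\mathcal P$, define a test that takes one nominal demonstration and returns

$$Y_r=(1-\gamma)\sum_{t\ge0}\gamma^tW_{r,t}\,r(\phi(s_t,a_t)),\qquad W_{r,t}=\prod_{i<t}\frac{P_r(s_{i+1}\mid s_0,a_0,\dots,s_i,a_i)}{P^o_{s_i,a_i}(s_{i+1})}.$$

These are per-decision importance weights, and they do not involve the demonstrator's policy. By absolute continuity, $U_r(\pi,z)=J_r(\pi,P_r)$ for every $\pi$. Choosing each $P_r$ within $\varepsilon$ of the infimum defining $V_r(\pi)$ gives (T2) with $\alpha=\varepsilon$.

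Each factor of $W_{r,t}$ has conditional second moment at most $1+\rho$. So $\mathbb EW_{r,t}^2\le(1+\rho)^t$, and Minkowski's inequality gives

$$(\mathbb EY_r^2)^{1/2}\le(1-\gamma)\sum_t\gamma^t(1+\rho)^{t/2}=\sigma .$$

This is (T1), and Lemma 12 gives the bound. If $\rho\le\rho_\gamma$, then $1+\rho\le1/\gamma$ and $\sigma\le1+\sqrt\gamma\le2$. □

To see the optimality claimed in Remark 2, take $k=2m$ and a single model. The first action $a\in\{\pm1\}^m$ leads to an absorbing state with rewards $(1\pm a_j)/2$. The expert draws independent coordinates with means $\theta_j\Delta$. A policy with gap below $\gamma\Delta/2$ reveals $\theta$, and each demonstration amounts to $m$ flips. Lemma 10 gives $N\ge\log(m/4)/(6\Delta^2)$.

### D. Proof of Theorem 4

*Proof.* Again replace $\mathcal R$ by its $\varepsilon$-net, at a cost of $2\varepsilon$. We build one test $z_\pi$ for each policy $\pi$.

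For each $r$, choose $P_r\in\mathcal P$ with $J_r(\pi,P_r)\le V_r(\pi)+\varepsilon$, and put $x_r=x(\pi,P_r)$. Draw an arc $r\to r'$ if $r(x_{r'})<r(x_r)+\varepsilon$. Every vertex has a loop. If a set of rewards has no arc between distinct members, its pairs $(x_r,r)$ are $\varepsilon$-exposed. Lemma 9 therefore gives a distribution $q$ with

$$Q_r:=\sum_{r':r\to r'}q(r')\ge\frac1{2M_\varepsilon}\quad\text{for all }r .$$

The test $z_\pi$ draws $r'\sim q$, requests a demonstration in $P_{r'}$, and returns

$$Y_r=\frac{\mathbf 1\{r\to r'\}}{Q_r}\,(1-\gamma)\sum_{t\ge0}\gamma^tr(\phi(s_t,a_t)).$$

For any demonstrator $\pi'$,

$$U_r(\pi',z_\pi)=\sum_{r':r\to r'}\frac{q(r')}{Q_r}J_r(\pi',P_{r'}),\qquad\mathbb EY_r^2\le\frac1{Q_r}\le2M_\varepsilon .$$

So $z_\pi$ is a test and (T1) holds. When $\pi'=\pi$, every value in this average satisfies $J_r(\pi,P_{r'})=r(x_{r'})\le V_r(\pi)+2\varepsilon$, which gives (T2). Thus $\{z_\pi\}$ is a $(2\varepsilon,\sqrt{2M_\varepsilon})$-family. Apply Lemma 12 and use $9\sqrt2<13$. □

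### E. Proof of Theorem 5

*Proof.* Index an $\varepsilon$-exposed family of size $2m$ by $i=(j,b)\in[m]\times\{\pm1\}$. Write $r_i=\frac12+\ell_i$ and choose $y_i\in\mathcal X$ with $\ell_i(y_i)=\frac12$.

The instance has a start state and decision states $j\in[m]$, all with feature $0$. It also has absorbing states $(i,c)$ for $c\in\{-1,1,\varepsilon\}$, with features $(x_i+cy_i)/2\in\mathcal X$. For each $i=(j,b)$ there are two deterministic models, and both move from the start state to $j$.

- In $P_i$, action $a\in\{\pm1\}$ at $j$ leads to $(i,ab)$.
- In $P_i'$, both actions at $j$ lead to $(i,\varepsilon)$.

For $\theta\in\{\pm1\}^m$, the expert $\pi_\theta$ plays a sign with mean $\theta_j\varepsilon$ at state $j$, and a fixed action elsewhere.

Fix $j$ and put $i=(j,\theta_j)$. In each model, the expert's value for $r_i$ has the form $\frac12+\frac{\gamma^2}2B$. In $P_i$ and $P_i'$, we have $B=\ell_i(x_i)+\varepsilon/2$. In either model with index $i'\ne i$,

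$$B\ge\ell_i(x_{i'})-\varepsilon/2\ge\ell_i(x_i)+\varepsilon/2 .$$

So $V_{r_i}(\pi_\theta)$ equals the value in $P_i'$. No policy can change that value, so the expert is robustly optimal for $r_i$.

For a policy $\pi$, let $u_j$ be its mean action when it is sent to $j$. Evaluating $\pi$ in $P_i$ gives

$$V_{r_i}(\pi_\theta)-V_{r_i}(\pi)\ge\frac{\gamma^2}4(\varepsilon-\theta_ju_j).$$

If all $m$ of these gaps are below $\varepsilon/16$, then $\theta_j=\operatorname{sign}(u_j)$ for every $j$. Each demonstration can be simulated with one coin flip. Apply Lemma 10 with $\Delta=\varepsilon$. □

### F. Proof of Theorem 6

The upper bounds follow from Theorem 4 and Lemma 11. It remains to prove the lower bounds for TV sets of radius $\rho=\rho_\gamma$.

A *gate* is a state with a list of exits. Under $P^o$, every action stays at the gate with probability $1-\zeta$ and otherwise moves to a uniform exit. All other transitions below are deterministic, so absolute continuity prevents perturbing them.

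Let $\mathcal P_0$ be the set of models that, at each gate, stay with probability at least $1-\rho$ and otherwise take any exit. At a gate, $\mathcal P_0$ and $\mathcal P_{\rm TV}(P^o,\rho)$ prescribe TV balls of radius $\rho$ in the same simplex, with centers $\zeta$ apart. Every point of one ball is within $\zeta$ of the other ball, as one sees by moving it toward the other center. By coupling, the robust values under the two sets differ by at most $\zeta/(1-\gamma)$ for every policy. We may therefore compute values in $\mathcal P_0$ and then take $\zeta$ small.

Let $T\ge1$ be the number of steps spent at a gate. In $\mathcal P_0$, conditionally on the history at entry,

$$\mathbb E\gamma^T\le\frac{\gamma\rho}{1-\gamma(1-\rho)}=\frac12 . \tag{7}$$

Equality holds if the model *rushes* to one exit, meaning that it takes that exit with probability $\rho$ at each step.

*Proof of the lower bounds.* Take a paired $\varepsilon$-exposed family from Lemma 11. The instance is as follows.

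- The initial state is a gate whose exits are decision states $j\in[m]$. All these states have feature $x_0/2$.
- Action $a\in\{\pm1\}$ at $j$ leads to a gate $(j,a)$ with feature $(x_0+ay_j)/2$.
- The exits of $(j,a)$ are absorbing states $(j,a,b)$, $b=\pm1$, with features $(x_{j,b}+ay_j)/2$.

The expert $\pi_\theta$ has mean action $\theta_j\varepsilon/2$ at $j$ and a fixed action elsewhere.

Fix $P\in\mathcal P_0$ and run the expert. Let $q_j$ be the expected normalized discounted time spent after a decision at $j$. Let $p_{j,b}$ be the part of it spent in the states $(j,\cdot,b)$. By (7), $\sum_jq_j\le\gamma/2$ and $p_{j,+}+p_{j,-}\le q_j/2$. Also

$$2x(\pi_\theta,P)=x_0+\sum_j\Big[\sum_bp_{j,b}(x_{j,b}-x_0)+\frac\varepsilon2q_j\theta_jy_j\Big]. \tag{8}$$

Fix $j$. Let $i=(j,\theta_j)$ and $G=\ell_i(x_0)-\ell_i(x_i)\ge\varepsilon$, and apply $\ell_i$ to (8). The bracket with index $j$ contributes at least $q_j(-G/2+\varepsilon/4)$. A bracket with index $j'\ne j$ contributes at least

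$$q_{j'}\big(-(G-\varepsilon)/2-\varepsilon/4\big)=q_{j'}(-G/2+\varepsilon/4).$$

The common coefficient is negative. Hence, for all $P\in\mathcal P_0$,

$$2\ell_i(x(\pi_\theta,P))\ge\ell_i(x_0)+\frac\gamma2\Big(-\frac G2+\frac\varepsilon4\Big).$$

Now take any policy $\pi$. Let $u_j=2\,\mathbb E[\gamma^Ta]$ when the first gate rushes to $j$, where $T$ is the arrival time and $a$ is the action there. This number depends only on $\pi$ and $j$. If the second gate then rushes to $b=\theta_j$, the resulting model $P$ has

$$2\ell_i(x(\pi,P))=\ell_i(x_0)+\frac\gamma2\Big(-\frac G2+\frac{\theta_ju_j}2\Big).$$

If $\theta_ju_j\le0$ for some $j$, the gap in $\mathcal P_0$ is therefore at least $\gamma\varepsilon/16\ge\varepsilon/32$. For small $\zeta$, the gap in the TV set exceeds $\varepsilon/40$.

A policy with gap at most $\varepsilon/40$ thus reveals $\theta$, and each demonstration contains at most one coin flip. Lemma 10 with $\Delta=\varepsilon/2$ shows that $\Omega(m\log(m/4)/\varepsilon^2)$ demonstrations are needed. Insert the values of $m$ from Lemma 11 and rescale $\varepsilon$. □

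### G. Proof of Theorem 7

*Proof.* Choose $\mathcal C\subseteq\{\pm1\}^m$ with pairwise Hamming distances at least $m/4$ and $|\mathcal C|\ge e^{m/8}$. A greedy choice works, because by Hoeffding's inequality a ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube.

The initial state is a gate with exits $c\in\mathcal C$ and $\zeta\le\rho_\gamma$. The rushing models then belong to the TV set. The rewards are $r_{i,b}$ for $0\le i\le m$ and $b=\pm1$, and all equal $1$ at the gate and its exits. Each action at $c$ leads to an absorbing state in which some rewards are *spoiled*: they equal $0$, while the others remain $1$. The agent at $c$ may:

- spoil only $r_{0,+}$, or only $r_{0,-}$; or
- choose $I\subseteq[m]$ with $|I|\ge m/4$ and spoil $r_{i,c_i}$ for all $i\in I$.

Draw $c^*\in\mathcal C$ and a sign $b$ independently and uniformly. The expert plays a fixed action at the gate and in the absorbing states. At $c^*$ it spoils $r_{0,-b}$. At $c\ne c^*$ it chooses $I=\{i:c_i\ne c_i^*\}$. It never spoils $r_{0,b}$ or any $r_{i,c_i^*}$, so its robust value for these rewards is $1$. Let the true reward $r$ be $r_{0,b}$ with probability $1/3$, and otherwise $r_{i,c_i^*}$ for a uniform $i\in[m]$.

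For a non-adaptive learner, the exits visited by the demonstrations are independent of $(c^*,b)$. With probability at least $1-N/|\mathcal C|\ge1/2$, none of them is $c^*$. On this event, $b$ is uniform given $c^*$ and $\hat\pi$. Each action at $c^*$ then spoils $r$ with conditional probability at least

$$\min\{\tfrac13\cdot\tfrac12,\ \tfrac23\cdot\tfrac14\}=\tfrac16 .$$

Evaluate $\hat\pi$ in the model that rushes to $c^*$. By (7), the expected normalized discounted time after the decision is $\gamma/2\ge1/4$. Hence

$$\mathbb E[1-V_r(\hat\pi)]\ge\tfrac12\cdot\tfrac16\cdot\tfrac14=\tfrac1{48}.$$

Some fixed expert and reward attain at least this average.

For Remark 5, add an absorbing exit that spoils nothing, and give it all but a $1/(2N)$ fraction of the nominal exit probability. Then $N$ nominal demonstrations miss $c^*$ with probability at least $1/2$. The rest of the argument is unchanged. □

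## IV. Conclusion

An expert's robustness can be inherited without learning its policy or even its robust value. When the uncertainty set is known, the number of demonstrations is governed by the reward class. The logarithm of its covering number suffices for moderate chi-square sets, and its exposure number determines the cost for arbitrary sets. In general the learner must choose models adaptively and must go beyond stationary policies.

These results count demonstrations only. The planning step in Proposition 2 does not involve the expert, but we make no claim about its running time and report no experiments. Natural next questions are to find classes of RMDPs in which that step is efficient, and to close the gap between the two logarithms in (4).

## References

[1] K. Panaganti, Z. Xu, D. Kalathil, and M. Ghavamzadeh, "Distributionally robust behavioral cloning for robust imitation learning," in *IEEE CDC*, 2023.

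[2] N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran, "Toward the fundamental limits of imitation learning," in *NeurIPS*, 2020.

[3] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," in *NeurIPS*, 2024.

[4] P. Abbeel and A. Y. Ng, "Apprenticeship learning via inverse reinforcement learning," in *ICML*, 2004.

[5] U. Syed and R. E. Schapire, "A game-theoretic approach to apprenticeship learning," in *NeurIPS*, 2007.

[6] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, 2005.

[7] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Operations Research*, vol. 53, 2005.

[8] R. Agrawal, Y. Alvi, R. Jain, and A. Nayyar, "Balance equation-based distributionally robust offline imitation learning," arXiv:2511.07942, 2025.

[9] J. Chae *et al.*, "Robust imitation learning against variations in environment dynamics," in *ICML*, 2022.

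[10] S. Goel, J. Pei, and J. Wang, "Learning when to stop: Selective imitation learning under arbitrary dynamics shift," arXiv:2605.09183, 2026.

[11] K. Amin, N. Jiang, and S. Singh, "Repeated inverse reinforcement learning," in *NeurIPS*, 2017.

[12] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi, "Inferring transferable rewards via active inverse reinforcement learning," arXiv:2611.03296, 2026.

[13] T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, and G. Ramponi, "Rate optimal learning of equilibria from data," arXiv:2510.09325, 2025.

[14] L. Viano, T. Freihaut, E. Nevali, V. Cevher, M. Geist, and G. Ramponi, "Multi-agent imitation learning with function approximation: Linear Markov games and beyond," arXiv:2602.22810, 2026.

[15] A. Bernstein and N. Shimkin, "Response-based approachability with applications to generalized no-regret problems," *JMLR*, vol. 16, 2015.

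[16] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *COLT*, 2019.

[17] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, and S. Moran, "Statistically near-optimal hypothesis selection," arXiv:2108.07880, 2021.

[18] S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

[19] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

[20] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," in *NeurIPS*, 2011.

[21] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, vol. 16, 2015.

[22] J. Tobin *et al.*, "Domain randomization for transferring deep neural networks from simulation to the real world," in *IROS*, 2017.

[23] M. Lu, H. Zhong, T. Zhang, and J. Blanchet, "Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms," arXiv:2404.03578, 2024.

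[24] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[25] A. Harutyunyan, T.-N. Le, A. Newman, and S. Thomassé, "Domination and fractional domination in digraphs," *Electronic Journal of Combinatorics*, vol. 25, 2018.

[26] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, 1965.

[27] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM Journal on Computing*, vol. 23, 1994.

[28] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[29] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.
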